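# Low-rank Matrix Recovery with Unknown Sampling Probabilities: An $nr^{3/2}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of an $n\times n$ matrix of rank $r$ whose entries are observed with unknown, unequal probabilities $\alpha_{ij}\ge\alpha$. Each observed entry is grossly corrupted with probability at most $1/5$. For incoherent matrices and up to logarithmic factors, $\alpha n^2\approx nr$ is known to suffice if the probabilities are given, whereas the guarantee for Principal Component Pursuit without them needs $n^{3/2}r^{1/2}$. We show that $nr^{3/2}$ suffices in polynomial time, again up to logarithmic factors. At this rate every bounded rank-$r$ matrix is recovered to small constant mean squared error. Recovery is exact under a coherence condition that random factors satisfy, with logarithmic dependence on the smallest singular value. We also prove a matching lower bound for estimators of degree at most $n^{1/100}$, when $r\le n^{1/100}$. On a random instance, these estimators have vanishing correlation with the matrix below $c\,nr^{3/2}$, although exhaustive search recovers almost all entries at order $nr$.

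## 1 Introduction

We consider robust Principal Component Analysis with missing entries. A rank-$r$ matrix $L\in\mathbb R^{n\times n}$ is seen through

$$M=\mathcal P_O(L)+S, \tag{1}$$

where $O$ is the set of observed positions and the gross errors $S$ are supported on $\Omega\subseteq O$. If $O$ is uniformly random and $L$ is incoherent, Principal Component Pursuit (PCP) recovers $L$ from about $nr$ entries, even when a constant fraction of them are wrong [2–4]. Logarithmic factors are ignored in this section.

Zhang, Zhou and Liang [1] allowed each position its own observation probability $\alpha_{ij}$, and obtained two very different guarantees. Suppose the error rate is constant, and let $\mu$ be the coherence of $L$. If the $\alpha_{ij}$ are known, a weighted PCP succeeds when $\alpha_{ij}\gtrsim\mu r/n$ [1, Theorem 3]. If they are unknown, the condition becomes $\alpha_{ij}\gtrsim\sqrt{\mu r/n}$ [1, Remark 1].

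In applications the probabilities are rarely known, and they may depend on $L$ itself. We therefore ask what it costs not to know them. Without errors it costs nothing, because additional correct entries only add valid constraints to nuclear norm minimization. With errors, additional entries bring additional noise, and they may be placed where they carry almost no signal.

**Our Contribution.** We show that a factor $\sqrt r$ is enough for polynomial-time algorithms, and that low-degree estimators cannot avoid it. Let $\alpha\le\min\alpha_{ij}$, and let all error rates be at most $1/5$.

- If $\alpha\gtrsim r^{3/2}/n$, a polynomial-time algorithm estimates every bounded rank-$r$ matrix to small constant mean squared error (Theorem 1).
- At the same rate, recovery is exact if every set of $r$ rows of the singular vector matrices is incoherent and the smallest singular value is not superpolynomially small (Theorem 2). Matrices with random factors qualify.
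- If $\alpha\le cr^{3/2}/n$ and $r\le n^{1/100}$, estimators of degree $n^{1/100}$ fail on a matrix with random factors and i.i.d. symmetric errors (Theorem 3). Exhaustive search recovers almost all of its entries at $\alpha$ of order $r/n$ (Proposition 1).

The exponent has a simple heuristic explanation. Suppose each row contains $D$ observations, of which only $d=\alpha n$ are informative. For entries of unit size, the signal has singular values $d/\sqrt r$ and the errors have spectral norm $\sqrt D$. We must therefore thin the observations without losing the informative ones. Whether a thinning is safe depends on matrices such as $L\circ L$, of rank about $r^2$. Efficient thinning stops at $D\approx r^2$, which gives $d\approx r^{3/2}$.

**Related Work.** The closest earlier results are those of [1] described above. They also cover entrywise coherence and error rates near one, which we do not. Our rate improves on [1, Remark 1] for $r$ below $\sqrt n$.

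Unknown probabilities with a common lower bound were studied for matrix completion by Cheng and Ge [6] and by Kelner et al. [7]. Those works design fast reweighting algorithms and do not allow gross errors. Klopp, Lounici and Tsybakov [8] allow errors, with bounds that deteriorate as the sampling departs from uniform. Moitra, Perry and Wein [9] showed that seemingly helpful changes can shift a recovery threshold in community detection. Here the shift is polynomial in $r$.

Several tools are borrowed.

- Our weights come from the boosting proof of weak regularity and dense model theorems [10, 11]. Learning a well-covered region from positions alone also appears in [12].
- Spectral reweighting follows [6], and Lemma 3 uses the filtering idea of [13].
- Alternating a global step with a repair of exceptional rows resembles [14].
- The lower bound uses the framework of Schramm and Wein [15] and adapts the block model certificate of Sohn and Wein [16]; see also [17].

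## 2 Main Result

### 2.1 Problem Statement

Independently over positions $e=(i,j)$, let

$$\mathbb P(e\in O)=\alpha_e\ge\alpha,\qquad \mathbb P(e\in\Omega\mid e\in O)=\rho_e\le 1/5. \tag{2}$$

The probabilities may be arbitrary functions of $L$. The errors are $S=\mathcal P_\Omega(S^0)$, where $S^0$ is any matrix that is independent of $(O,\Omega)$ given $L$. This includes the fixed sign and random sign models of [1]. The algorithm receives $O$, $M$, $r$ and $\alpha$, but not the $\alpha_e$ or $\rho_e$.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms. The matrix $\mathbf 1$ is all ones, and $\mathbf 1_A$ is the indicator of $A$. The operations $\circ$ and $|\cdot|$ act entrywise. We also use

$$\gamma_2(X)=\min_{X_{ij}=\langle a_i,b_j\rangle}\ \max_i\|a_i\|\max_j\|b_j\|,\qquad \|E\|_\square=\max_{x,y\text{ sign vectors}}x^*Ey .$$

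The letters $c,C$ denote positive constants that may change between lines. In the proofs, "with high probability" means failure probability $O(n^{-15})$. Convex programs are treated as solved exactly; all estimates tolerate exponentially small numerical errors.

### 2.2 Main Theorems

The first theorem needs no incoherence.

**Theorem 1.** *Let $L$ have rank at most $r$ and $\|L\|_\infty\le1$, and let $\varepsilon\in(0,1)$. Under model (2), if*

$$\alpha\ge C_0\frac{r^{3/2}\log n}{\varepsilon^3n}$$

*for a sufficiently large constant $C_0$, then a polynomial-time algorithm returns $\hat L$ with $\|\hat L-L\|_F^2\le\varepsilon n^2$, with probability at least $1-Cn^{-10}$.*

For exact recovery, let $L=U\Sigma V^*$ be the compact SVD. The *set coherence* of $L$ is the least $\nu$ such that

$$\|U_I\|^2\le\frac{\nu r}{n}\quad\text{and}\quad\|V_I\|^2\le\frac{\nu r}{n}\qquad\text{whenever }|I|\le r, \tag{3}$$

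where $U_I$ consists of the rows indexed by $I$. Singletons give the standard coherence $\mu_0$, so $1\le\mu_0\le\nu\le\mu_0r$.

Suppose that $L=XY^*$, where each factor has i.i.d. isotropic subgaussian rows and $n\ge Cr$. The singular value bounds of [18] and a union bound over $I$ give $X^*X\succeq(n/2)\mathrm{Id}$ and $\|X_I\|^2\le Cr\log n$, and likewise for $Y$. Hence $\nu=O(\log n)$ with high probability. This covers the Gaussian and Bernoulli models in the experiments of [1].

**Theorem 2.** *Let $L$ have rank $r$, $\|L\|_\infty\le1$, set coherence at most $\nu$, and $\sigma_r(L)\ge\sigma$, where $\nu$ and $\sigma\in(0,1]$ are given. Under model (2), suppose that*

$$\alpha\ge C_0\frac{\nu^{18}r^{3/2}\log n\,\log(n/\sigma)}{n}.$$

*Then, with probability at least $1-Cn^{-10}$, an algorithm produces iterates converging to $L$. It reaches any accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/(\sigma\varepsilon))$.*

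The sampling rate does not depend on $\varepsilon$. We have not optimized the power of $\nu$.

We next describe the hard instance. Fix $\rho\in(0,1/5]$, and let $r\ge8$ be a multiple of 4.

- Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently and uniformly from $\mathcal E=\{x\in\{\pm1\}^r:\prod_kx(k)=1\}$. Put $L_{ij}=\langle x_i,y_j\rangle\in4\mathbb Z$ and $\pi_t=\mathbb P(L_{11}=t)$.
- Oversample the zeros of $L$, by setting $\alpha_{ij}=\alpha\big(1+\sqrt r\,\mathbb I\{L_{ij}=0\}/\pi_0\big)$.
- Add independent errors with law $q$ on $4\mathbb Z$, where $q_0=1-\rho$ and $q_a\propto1/(r+a^2)$ for $a\ne0$.

An estimator has *degree at most $k$* if it is a sum of square-integrable functions, each depending on at most $k$ entries of the data. "Missing" counts as a value of an entry. The class includes all degree-$k$ polynomials in bounded entrywise transformations of the data.

**Theorem 3.** *There is $c_\rho>0$ such that the following holds for all large $n$. If $r\le n^{1/100}$ and $0<\alpha\le c_\rho r^{3/2}/n$, then every estimator $f$ of degree at most $n^{1/100}$ satisfies, on the above instance,*

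$$\mathbb E(f-L_{11})^2\ge(1-n^{-1/2})\,\mathbb EL_{11}^2 .$$

Theorem 3 is unconditional for this class of estimators. For general polynomial-time algorithms it is evidence and not a proof, since low-degree predictions have counterexamples [19].

### 2.3 Implication on the Bernoulli Model

The obstruction in Theorem 3 is not statistical.

**Proposition 1.** *On the instance of Theorem 3, suppose $\alpha\ge10r/(\varepsilon n)$. Among matrices with $n\times r$ sign factors, choose one that agrees with the most observations. With probability at least $1-e^{-rn/2}$, it differs from $L$ in fewer than $\varepsilon n^2$ entries.*

*Proof.* Fix a candidate $L'$ that differs from $L$ in at least $\varepsilon n^2$ entries. At such an entry, let $z_e$ be $1$ if the observation agrees with $L'$, $-1$ if it agrees with $L$, and $0$ otherwise. Then

$$\mathbb E2^{z_e}\le1+\alpha_e\big(\rho-(1-\rho)/2\big)\le e^{-\alpha/5}.$$

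Thus $\mathbb P(\sum z_e\ge0)\le e^{-2rn}$. There are at most $4^{rn}$ candidates. ∎

This instance has $\mu,\nu=O(\log n)$ with high probability. Applying Theorem 2 to $L/r$ gives the following picture, up to logarithmic factors.

| Probabilities | Errors | Method | Value of $\alpha n^2$ |
|---|---|---|---|
| known | yes | weighted PCP [1] | $nr$ suffices |
| unknown | no | nuclear norm minimization [5] | $nr$ suffices |
| unknown | yes | exhaustive search | $nr$ suffices for almost all entries |
| unknown | yes | polynomial time | $nr^{3/2}$ suffices |
| unknown | yes | low degree | $nr^{3/2}$ is necessary |

When $r$ exceeds a sufficiently large power of $\log n$, the hard data can thus contain a uniform sample from which PCP recovers $L$ exactly. The difficulty comes entirely from the extra observations, which are individually just as reliable.

## 3 Proof of Theorem 1

The algorithm computes weights $W$ from the observed positions and then minimizes

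$$\ell_W(X)=\sum_{e\in O}W_e|M_e-X_e|.$$

For the analysis, let $G\subseteq O$ keep each $e\in O$ independently with probability $\alpha/\alpha_e$. Then $G$ is a uniform Bernoulli($\alpha$) sample, which the algorithm does not see.

### 3.1 Key Properties

For $m\times m$ matrices we use the standard inequalities [20, 21]

$$\|X\|_\infty\le\gamma_2(X)\le\sqrt{\operatorname{rank}X}\,\|X\|_\infty,\qquad\|X\|_*\le m\gamma_2(X),$$

$$|\langle E,X\circ Y\rangle|\le2\|E\|_\square\,\gamma_2(X)\gamma_2(Y). \tag{4}$$

The last combines Grothendieck's inequality with submultiplicativity of $\gamma_2$. Sign vectors with $x^*Ey\ge c_0\|E\|_\square$, for an absolute constant $c_0>0$, can be found in polynomial time [21].

The first lemma is a form of the matrix Bernstein inequality [22]. The other two are proved in Appendix C.

**Lemma 1.** *Let $A_e\succeq0$ be independent random matrices of dimension at most $n^2$. Suppose $Q\succ0$, $\sum\mathbb EA_e\preceq Q$ and $A_e\preceq(c/\log n)Q$. Then, with high probability, $-Q/50\preceq\sum(A_e-\mathbb EA_e)\preceq Q/50$.*

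**Lemma 2.** *Let $\xi_e$ be independent Bernoulli variables with means $p_e$, and let $a_e\in[0,1]$ be fixed. Suppose $\sum p_ea_e^2\le D$ along every row and column, where $D\ge\log n$. Then, with high probability, every matrix $H$ satisfies*

$$\Big|\sum_e(\xi_e-p_e)a_e|H_e|\Big|\le C\sqrt{D\log n}\,\|H\|_* .$$

**Lemma 3.** *Suppose $y_e=\langle x_e,p_\star\rangle+\epsilon_e$ outside an unknown set $\Omega$, where $\|p_\star\|\le B$. Let $\Gamma=\sum_ex_ex_e^*$, and suppose*

$$\sum_{e\in\Omega}x_ex_e^*\preceq\tfrac14\Gamma+\gamma^2\mathrm{Id}.$$

*Given the pairs $(x_e,y_e)$ and the numbers $B,\gamma>0$, one can find in polynomial time a vector $p$ with $\|p\|\le B$ and $\|\Gamma^{1/2}(p-p_\star)\|\le C(\|\epsilon\|+\gamma B)$.*

### 3.2 Weight Condition

**Proposition 2.** *Fix an $m\times m$ block with $d=\alpha m\ge\log n$, and let $\beta,\eta\in(0,1]$. Put $D=\max\{d,C_1\eta^{-2}\log n\}$ for a large constant $C_1$. In time polynomial in $n/\eta$, one can compute from $O$ weights $W$ with the following property. With high probability, there are a rectangle $\mathcal R_0$, omitting at most $\beta m$ rows and $\beta m$ columns, and a matrix $K$ supported on it, such that*

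$$0\le K_e\le2/\alpha,\qquad\|\mathbf 1_{\mathcal R_0}-K\|_\square\le2\eta m^2, \tag{5}$$

*and every $X$ with $\ell_W(X)\le\ell_W(L)$ satisfies*

$$\langle K,|L-X|\rangle\le\frac C\alpha\sqrt{\frac{D\log n}{\beta}}\,\|L-X\|_*. \tag{6}$$

To deduce Theorem 1, take $m=n$, $\beta=c\varepsilon$ and $\eta=\beta/r$. Let $\hat L$ minimize $\ell_W$ over

$$\{X:\|X\|_\infty\le1,\ \gamma_2(X)\le\sqrt r\}.$$

This set contains $L$. The error $H=L-\hat L$ has $\|H\|_\infty\le2$, $\gamma_2(H)\le2\sqrt r$ and $\|H\|_*\le2n\sqrt r$. By (4)–(6),

$$\begin{aligned}\|H\|_F^2&\le8\beta n^2+\langle\mathbf 1_{\mathcal R_0}-K,H\circ H\rangle+2\langle K,|H|\rangle\\&\le Cn^2\Big(\beta+\frac1d\sqrt{\frac{rD\log n}{\beta}}\Big).\end{aligned}$$

For $d\ge\beta^{-3}r^{3/2}\log n$, this is at most $C\beta n^2$, whichever term attains the maximum in $D$. ∎

### 3.3 Weight Construction

We prove Proposition 2, assuming first that $D<m$.

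**Step 1: boosting.** Let $\Pi$ contain each position of the block independently with probability $1/2$. With $\psi(s)=\log(1+e^s)$, define

$$\Psi(\Phi)=2\sum_{e\in\Pi}\psi(-\Phi_e)+\frac mD\sum_{e\in O\setminus\Pi}\psi(\Phi_e)\ \ge0 .$$

Writing $F_e=\psi'(\Phi_e)\in[0,1]$, the negative gradient is

$$E=2\,\mathbf 1_\Pi-\tilde K,\qquad\tilde K=\Big(2\,\mathbf 1_\Pi+\frac mD\mathbf 1_{O\setminus\Pi}\Big)\circ F .$$

Start at $\Phi=-(\log m)\mathbf 1$, where $\Psi\le Cm^2\log n$. In each iteration, find sign vectors with $v=x^*Ey\ge c_0\|E\|_\square$. Stop if $v\le c_0\eta m^2$. Otherwise add $c\eta\,xy^*$ to $\Phi$.

Summing the entries of $E$ gives

$$\frac mD\sum_{e\in O\setminus\Pi}F_e\le2m^2+\|E\|_\square. \tag{7}$$

We have $\psi''\le\min\{1/4,\psi'\}$, and $\psi'(s+t)\le3\psi'(s)$ for $|t|\le1$. Hence the second derivative of $\Psi$ in the direction $xy^*$ is, throughout the step, at most

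$$C(m^2+\|E\|_\square)\le Cv/\eta.$$

For small $c$, each step therefore lowers $\Psi$ by at least $c\eta v/2\ge c'\eta^2m^2$. The procedure stops within $C\eta^{-2}\log n$ steps, and then $\|E\|_\square\le\eta m^2$.

**Step 2: total weight.** The final $F$ is determined by the chosen sign vectors. For large $C_1$, it therefore belongs to a deterministic family of at most $e^{mD/2}$ matrices.

Condition on $O$, and fix a member of this family with $\sum_OF_e>16mD$. By Chernoff's bound, the probability that $\sum_{O\setminus\Pi}F_e\le3mD$ is at most $e^{-mD}$. The final $F$ satisfies this last inequality by (7). A union bound shows that it has $\sum_OF_e\le16mD$ with high probability.

Let $\mathcal R_0$ be formed by the rows and columns in which $\mathbf 1_O\circ F$ has sum at most $16D/\beta$. At most $\beta m$ of each are omitted. Set

$$W=\mathbf 1_{O\cap\mathcal R_0}\circ F,\qquad K=\mathbf 1_{\mathcal R_0}\circ\tilde K .$$

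Hoeffding's inequality and a union bound over sign vectors give, with high probability,

$$\|\mathbf 1-2\,\mathbf 1_\Pi\|_\square\le3m^{3/2}\le\eta m^2,$$

where the last step uses $m>D$. Restriction to a rectangle does not increase $\|\cdot\|_\square$. Since also $m/D\le1/\alpha$, we obtain (5).

**Step 3: errors.** Put $\lambda=C\sqrt{D\log n/\beta}$. Given $(O,\Pi)$, the weights are fixed and the error locations are independent. Lemma 2 gives, for all $H$,

$$\langle W\circ\mathbf 1_\Omega,|H|\rangle\le\tfrac15\langle W,|H|\rangle+\lambda\|H\|_* .$$

Suppose $\ell_W(X)\le\ell_W(L)$ and $H=L-X$. The triangle inequality gives $\langle W,|H|\rangle\le2\langle W\circ\mathbf 1_\Omega,|H|\rangle$. Consequently,

$$\langle W,|H|\rangle\le4\lambda\|H\|_*. \tag{8}$$

**Step 4: the hidden uniform sample.** The matrix $F$ depends only on $\Pi$ and $O\setminus\Pi$. Conditionally on these, $G\cap\Pi$ is a Bernoulli($\alpha$) subset of $\Pi$. Lemma 2 gives, for all $H$,

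$$\alpha\langle\mathbf 1_\Pi\circ F,|H|\rangle\le\langle\mathbf 1_{G\cap\Pi}\circ F,|H|\rangle+\lambda\|H\|_* .$$

Apply this to $\mathbf 1_{\mathcal R_0}\circ H$, whose nuclear norm is at most $\|H\|_*$. Using $G\subseteq O$ and $m/D\le1/\alpha$, we get

$$\langle K,|H|\rangle\le\frac2\alpha\big(\langle W,|H|\rangle+\lambda\|H\|_*\big).$$

Together with (8), this proves (6).

If $D\ge m$, take $W=\mathbf 1_O$, $K=\mathbf 1$, and let $\mathcal R_0$ be the whole block. Then (5) is immediate, and the same two applications of Lemma 2 give (6). ∎

## 4 Conclusion

At a constant error rate of at most $1/5$, unknown sampling probabilities cost a factor $\sqrt r$ up to logarithms, in the following sense. The rate $nr^{3/2}$ is achieved in polynomial time, and low-degree estimators cannot improve it when $r\le n^{1/100}$. It remains open to prove exact recovery at this rate under the coherence condition of [1] in place of (3), to treat larger error rates, and to extend the lower bound to ranks near $\sqrt n$.

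# Supplementary Materials

## A Proof of Theorem 2

Proposition 2 controls the error only on average. We alternate it with a regression step that prevents the error from concentrating on a few rows.

Put $u_i=\sqrt n\,U^*e_i$, and write $L_{ij}=\langle u_i,c_j\rangle$. Condition (3) has three consequences, for every unit vector $z$.

- **(F1)** $\|u_i\|^2\le\nu r$.
- **(F2)** Fewer than $r$ indices have $\langle u_i,z\rangle^2>\nu$, and these squares sum to at most $\nu r$.
- **(F3)** $\sum_{i\in I}\langle u_i,z\rangle^2\le\nu(|I|+r)$ for every set $I$.

The same facts hold for $V$.

Let $N$ be an even integer, of order $\log(n/\sigma)$ with a large constant. Choose $N+1$ disjoint random row sets $I_t$ and as many column sets $J_t$, each of size $m=\lfloor n/(N+1)\rfloor$. By hypothesis,

$$m\ge d:=\alpha m\ge C_2\nu^{18}r^{3/2}\log n, \tag{9}$$

where $C_2$ may be taken arbitrarily large.

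Matrix Bernstein also holds for sampling without replacement [23]. So, with high probability, each $m^{-1}\sum_{i\in I_t}u_iu_i^*$ has spectrum in $[1/2,2]$, and likewise for columns. We condition on this event.

Call $I^\circ\subseteq I_t$ *thick* if it omits at most $m/(8\nu)$ indices. For such a set, (F3) gives

$$m^{-1}\sum_{i\in I^\circ}u_iu_i^*\succeq\tfrac14\mathrm{Id}. \tag{10}$$

For $b\in\mathbb R^m$, let $|b|_p=(m^{-1}\sum_j|b_j|^p)^{1/p}$. For a matrix $H$ with $m$ columns $H_j$, let $[H]$ be the $|\cdot|_{8/3}$ norm of the vector $(\|H_j\|/\sqrt m)_j$. Then $\|H\|_F\le m[H]$.

A *$\delta$-estimate* on a block $I\times J$ is a matrix $X_0$ on $I^\circ\times J$, with $I^\circ$ thick and $[L-X_0]\le\delta$. Here and below, $L$ is restricted to the relevant positions. Zero is a $1$-estimate on $I_1\times J_1$.

Sections A.1 and A.2 turn a $\delta$-estimate on $I\times J$ into a $(\delta/2)$-estimate on a new block $I'\times J$, with the roles of rows and columns exchanged. We apply this along the disjoint blocks $I_1\times J_1$, $I_2\times J_1$, $I_2\times J_2$, $I_3\times J_2$, and so on.

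### A.1 Reducing the Average Error

Apply Proposition 2 on $I\times J$ with $\beta=c_1\nu^{-6}$ and $\eta=\beta^2/r$, where $c_1$ is a small constant. By (9), we may assume $d\ge\beta^{-3}r^{3/2}\log n$. The proposition is uniform in $X$, so $X_0$ and $I^\circ$ may depend on the data in this block.

Let $X_r$ be a best rank-$r$ approximation of $X_0$. Then $\|L-X_r\|_F\le2m\delta$, so $L$ belongs to

$$\{X:[X-X_0]\le\delta,\ \|X-X_r\|_*\le3m\sqrt r\,\delta\}.$$

Let $X$ minimize $\ell_W$, restricted to $I^\circ\times J$, over this set. Put $H=L-X$, extended by zero to $I\times J$. Then $[H]\le2\delta$ and $\|H\|_*\le6m\sqrt r\,\delta$. Applying (6) to $L-H$ gives

$$\langle K,|H|\rangle\le C\sqrt\beta\,m^2\delta. \tag{11}$$

Let $A$ be the pseudoinverse of the matrix with rows $u_i^*/\sqrt m$, $i\in I^\circ$. By (10), $\|A\|\le2$. Define

$$x_j=X_j/\sqrt m,\qquad\Delta_j=AH_j/\sqrt m,\qquad b_j=\|\Delta_j\|,\qquad p_i=A^*u_i .$$

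Since $c_j=Ax_j+\Delta_j$, every $i\in[n]$ and $j\in J$ satisfy

$$L_{ij}=\langle p_i,x_j\rangle+\langle u_i,\Delta_j\rangle,\qquad\|p_i\|\le B:=2\sqrt{\nu r}. \tag{12}$$

We claim that

$$|b|_{8/3}\le4\delta,\qquad|b|_2\le C(\nu\beta)^{1/10}\delta. \tag{13}$$

The first bound is immediate. For the second, let $z_j$ be a unit vector along $\sum_iH_{ij}u_i$, and put $Z_{ij}=\langle u_i,z_j\rangle$ on $I\times J$. By (10) and (F1),

$$|b|_1\le4\langle Z,H\rangle/m^2,\qquad\gamma_2(Z)\le\sqrt{\nu r}.$$

Factor $H=PQ^*$ with $\|P\|_F^2=\|Q\|_F^2=\|H\|_*$. Remove from $\mathcal R_0$ the rows and columns whose factor has squared norm above $\|H\|_*/(\beta m)$. The remaining rectangle $\mathcal R$ omits at most $2\beta m$ rows and $2\beta m$ columns. The matrix $H'=\mathbf 1_{\mathcal R}\circ H$ satisfies

$$\|H'\|_\infty\le\gamma_2(H')\le6\sqrt r\,\delta/\beta.$$

We split $\langle Z,H\rangle$ into four parts.

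1. Outside $\mathcal R$, the squared Frobenius norm of $Z$ is at most $C\nu\beta m^2$, by (F3). This part contributes at most $C\sqrt{\nu\beta}\,m^2\delta$.
2. By (4) and (5), $\langle\mathbf 1_{\mathcal R_0}-K,Z\circ H'\rangle\le C\sqrt\nu\,\beta m^2\delta$.
3. In $\langle K,Z\circ H'\rangle$, the entries with $|Z_e|\le\sqrt\nu$ contribute at most $C\sqrt{\nu\beta}\,m^2\delta$, by (11).
4. By (F2), the other entries of $Z$ have absolute sum at most $mr\sqrt\nu$. They contribute at most $(2m/d)(mr\sqrt\nu)(6\sqrt r\,\delta/\beta)\le12\sqrt\nu\,\beta^2m^2\delta$.

Thus $|b|_1\le C\sqrt{\nu\beta}\,\delta$. The interpolation inequality $|b|_2\le|b|_1^{1/5}|b|_{8/3}^{4/5}$ proves (13).

### A.2 Regression on a New Block

Condition on the earlier blocks. The vectors $x_j$ are then fixed, and the observation and error locations in $I'\times J$ are fresh.

**Leverage reduction.** Let $\gamma=\zeta\delta/\sqrt{\nu r}$ for a small constant $\zeta$. For numbers $s_j\in(0,1]$, put

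$$\Gamma=m^{-1}\sum_js_jx_jx_j^*,\qquad l_j=s_jx_j^*(\Gamma+\gamma^2\mathrm{Id})^{-1}x_j .$$

The eigenvalues of $\Gamma$ beyond the first $r$ sum to at most $\|H\|_F^2/m^2\le4\delta^2$. Hence

$$|l|_1\le r+4\delta^2/\gamma^2\le5\nu r/\zeta^2.$$

Start with all $s_j=1$, and halve any $s_j$ for which $l_j>\tau:=80\nu^2r/\zeta^2$. This ends after polynomially many steps, because $l_j\le s_j\|x_j\|^2/\gamma^2$.

A halved index has $l_j\ge\tau/2$ from then on, since halving other indices only increases $l_j$. The bound on $|l|_1$ therefore shows that $J^\circ=\{j:s_j=1\}$ is thick.

**Row weights.** Find $W'$ supported on $O\cap(I'\times J)$, with entries in $[0,1/d]$ and row and column sums at most 2, such that

$$\|W'-\mathbf 1/m\|\le C\sqrt{\frac{\log n}d},\qquad\Gamma_i+\gamma^2\mathrm{Id}\succeq\tfrac12(\Gamma+\gamma^2\mathrm{Id})\quad(i\in I'), \tag{14}$$

where $\Gamma_i=\sum_jW'_{ij}s_jx_jx_j^*$.

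This is a semidefinite program. Since $d\ge C\tau\log n$, Bernstein's inequality and Lemma 1 show that $\mathbf 1_G/d$ is feasible with high probability.

The solution does not use the error locations in the new block. Lemma 1, applied conditionally on $O$, therefore gives

$$\sum_{j:(i,j)\in\Omega}W'_{ij}s_jx_jx_j^*\preceq\tfrac14(\Gamma_i+\gamma^2\mathrm{Id})\qquad(i\in I').$$

For each row, apply Lemma 3 to (12), multiplying the $j$th equation by $\sqrt{W'_{ij}s_j}$. Let $\hat p_i$ be the output, and estimate $L_{ij}$ by $\langle\hat p_i,x_j\rangle$ for $j\in J^\circ$. Using (14), the row errors satisfy

$$a_i^2:=\frac1m\sum_{j\in J^\circ}(L_{ij}-\langle\hat p_i,x_j\rangle)^2\le C\zeta^2\delta^2+C\sum_j\tilde W_{ij}\langle u_i,\Delta_j\rangle^2, \tag{15}$$

where $\tilde W=W'+\mathbf 1/m$ and $C$ does not depend on $\zeta$.

**Smoothing.** By (F1) and (F2), we can write

$$\langle u_i,\Delta_j\rangle^2\le(\nu+t_{ij})b_j^2,\qquad0\le t_{ij}\le\nu r,\qquad\sum_it_{ij}\le\nu r.$$

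The matrix $\tilde W\circ t$ has column sums at most $2\nu r/d$ and row sums at most $3\nu r$. The matrix $W'-\mathbf 1/m$ has absolute column sums at most 3, and its spectral norm is bounded in (14). Riesz–Thorin interpolation gives

$$\|\tilde W\circ t\|_{4/3\to4/3}\le3\nu r\,d^{-3/4},\qquad\|W'-\mathbf 1/m\|_{4/3\to4/3}\le C(\log n/d)^{1/4}.$$

Taking the $|\cdot|_{4/3}$ norm in (15), we obtain

$$|a|_{8/3}^2\le C\zeta^2\delta^2+C\nu|b|_2^2+C\nu\big(rd^{-3/4}+(\log n/d)^{1/4}\big)|b|_{8/3}^2 .$$

By (13), the second term is at most $Cc_1^{1/5}\delta^2$. Choose $\zeta$ and $c_1$ small, and then $C_2$ large. This gives $|a|_{8/3}\le\delta/2$, as required.

### A.3 Exact Recovery

Call a subspace of matrices *well sampled* if all its elements $Z$ satisfy

$$\|\mathcal P_OZ\|_F^2\ge\frac\alpha2\|Z\|_F^2,\qquad\|\mathcal P_\Omega Z\|_F^2\le\frac29\|\mathcal P_OZ\|_F^2 .$$

Suppose that every coordinate matrix has squared projection at most $c\alpha/\log n$ onto a fixed subspace. Lemma 1, applied first to $G$ and then to $\Omega$ given $O$, shows that the subspace is well sampled with high probability. By (F1) and (9), this applies to all of the following:

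- the row space of $L$, restricted to any $J_t$ and placed in any one row;
- the column space of $L$, placed in any one column;
- the tangent space $T=\{UP^*+QV^*\}$.

**Lemma 4.** *Let a linear map $\bar{\mathcal A}$ take values in a well sampled subspace, and let a known map $\mathcal A$ satisfy $\|\mathcal A-\bar{\mathcal A}\|\le\gamma$. Suppose $\|Y-\bar{\mathcal A}p_\star\|_F\le\gamma B$ and $\|p_\star\|\le B$. From data on $O$ that equal $Y$ outside $\Omega$, one can estimate $Y$ in polynomial time, with Frobenius error at most $C\gamma B/\sqrt\alpha$.*

*Proof.* For every $p$,

$$\|\mathcal P_\Omega\mathcal Ap\|_F\le\sqrt{2/9}\,\|\mathcal P_O\mathcal Ap\|_F+2\gamma\|p\|.$$

So Lemma 3 applies with $C\gamma$ in place of $\gamma$. Its output satisfies $\|\mathcal P_O\bar{\mathcal A}(p-p_\star)\|_F\le C\gamma B$. Hence $\|\bar{\mathcal A}(p-p_\star)\|_F\le C\gamma B/\sqrt\alpha$. Return $\mathcal Ap$. ∎

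**Extension to all entries.** After $N$ rounds we know $L_{I^\circ,J}$ within Frobenius error $n2^{-N}$. By (F1) and (10), every row $L_{i,J}$ is a combination of its rows with coefficient norm at most 2. Lemma 4 then estimates $L_{[n],J}$ within $Cn^22^{-N}$.

Similarly, every column of $L$ is a combination of the columns of $L_{[n],J}$ with coefficient norm at most 2. A second application estimates $L$ within $Cn^32^{-N}$. After truncation to rank $r$, our choice of $N$ gives a matrix $X$ with $\|X-L\|_F\le\delta\le c\sigma\sqrt\alpha$.

**Convergence.** Let $\hat P$ project onto the column space of $X$, and let $\hat T$ be the tangent space at $X$. Since $\|(\mathrm{Id}-\hat P)L\|\le\delta$ and the ranks agree, we have $\|\hat P-UU^*\|\le\delta/\sigma$. The same holds for row spaces, so $\|\mathcal P_{\hat T}-\mathcal P_T\|\le2\delta/\sigma$. Moreover,

$$\|\mathcal P_{T^\perp}(L-X)\|_F=\|(\mathrm{Id}-UU^*)\hat P(X-L)(\mathrm{Id}-VV^*)\|_F\le\delta^2/\sigma .$$

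Apply Lemma 4 with $Y=p_\star=L-X$, $\mathcal A=\mathcal P_{\hat T}$, $\bar{\mathcal A}=\mathcal P_T$, $B=\delta$ and $\gamma=2\delta/\sigma$. Add the result to $X$ and truncate to rank $r$. The new error is at most $C\delta^2/(\sigma\sqrt\alpha)\le\delta/2$.

This step uses only that $T$ is well sampled, so it can be repeated indefinitely on the same data. A union bound over the $O(n^2)$ events above completes the proof. ∎

## B Proof of Theorem 3

Constants in this appendix may depend on $\rho$. Put $k=\lfloor n^{1/100}\rfloor$ and $z=L_{11}/\sqrt r$, so that $\mathbb Ez^2=1$.

### B.1 The Observation Channel

Let $w_a=\sqrt r/(r+a^2)$. Standard binomial estimates give $\pi_0\ge c/\sqrt r$ and $\pi_a\le Cw_a$. In particular, $\alpha_e\le1/2$ for large $n$. We also have

$$cw_a\le q_a\le Cw_a+\mathbb I\{a=0\},\qquad w_{a-t}\le2(1+t^2/r)w_a.$$

With expectations over $t\sim\pi$, it follows that

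$$q_{a-t}\le C\sqrt r\,(1+t^2/r)\,q_a,\qquad\mathbb Eq_{a-t}\le Cq_a. \tag{16}$$

An entry with true value $t$ is observed with value $a$ with probability

$$p_a(t)=\alpha\big(q_{a-t}+\sqrt r\,q_a\mathbb I\{t=0\}/\pi_0\big).$$

Its mean $\bar p_a$ is of order $\alpha\sqrt r\,q_a$.

The kernel $P_a(x,y)=p_a(\langle x,y\rangle)/\bar p_a$ has mean one in either argument. Since $|t|\le r$, applying (16) in both directions gives

$$R^{-1}\le P_a\le R,\qquad R=Cr^2.$$

Let $\lambda_a$ be the larger of $1/r$ and the operator norm of $P_a-1$ on $L^2(\mathcal E)$, with the uniform probability measure.

**Lemma 5.** *We have $\theta:=n\sum_a\bar p_a\lambda_a^2\le C\alpha n/r^{3/2}$.*

*Proof.* A kernel $h(\langle x,y\rangle)$ is diagonalized by the characters of the group $\mathcal E$. These are indexed by subsets of $[r]$ modulo complementation, and the eigenvalue depends only on the size of the subset.

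At size one the eigenvalue is $\mathbb E[h(t)t]/r$. Each size between 2 and $r/2$ has multiplicity at least $\binom r2$. By Parseval's identity, its squared eigenvalue is at most $\mathbb Eh(t)^2/\binom r2$.

For $h=\mathbb I\{t=0\}/\pi_0$ we compute directly. Expanding $(1-s^2)^{r/2}$ shows that odd sizes have eigenvalue zero. For $2\le2j\le r/2$, the eigenvalue at size $2j$ has magnitude

$$\binom{r/2}j\Big/\binom r{2j}=\prod_{i=1}^j\frac{2i-1}{r-2i+1}\le\frac1{r-1}.$$

For $h(t)=q_{a-t}$ we use the general bounds, with Cauchy–Schwarz at size one. Altogether,

$$\bar p_a\lambda_a^2\le\frac{C\bar p_a}{r^2}+\frac{C\alpha^2}{r^2\bar p_a}\Big(\mathbb E[q_{a-t}]\,\mathbb E[q_{a-t}t^2]+\mathbb E[q_{a-t}^2]\Big).$$

Sum over $a$, using (16) and $\mathbb Et^2=r$. The result is at most $C\alpha r^{-3/2}+C\alpha r^{-5/2}(r+\sqrt r)$. ∎

We choose $c_\rho$ so that $\theta\le1/16$.

### B.2 Dual Certificate Condition

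It suffices to find a random variable $g$ such that

$$\mathbb E[fg]=\mathbb E[fz]\ \text{ for all }f\text{ of degree at most }k,\qquad\mathbb Eg^2\le n^{-1/2}. \tag{17}$$

Indeed, we then have

$$\mathbb E(f-z)^2=1+\mathbb E(f-g)^2-\mathbb Eg^2\ge1-n^{-1/2}.$$

The variable $g$ may depend on the hidden factors.

View positions as edges between rows and columns. A *labelled graph* $A$ is a set of edges $e$ with labels $a_e\in4\mathbb Z$. Inclusions between labelled graphs must preserve labels. For $e=(i,j)$, put $P_e=P_{a_e}(x_i,y_j)$ and $\xi_e=P_e-1$. A superscript $A$ denotes a product over the edges of $A$.

Let $Y_{e,a}$ indicate that $e$ is observed with value $a$. Define

$$\phi_A=\prod_{e\in A}\Big(\frac{Y_{e,a_e}}{\bar p_{a_e}}-1\Big),\qquad\chi_A=\prod_{e\in A}\Big(Y_{e,a_e}-\frac{p_{a_e}(L_e)}{1-\alpha_e}\mathbb I\{e\notin O\}\Big).$$

The $\phi_A$ with $|A|\le k$ span a dense subspace of the estimators of degree at most $k$.

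Given the factors, the terms of $\chi_B$ are independent and centered. Therefore

$$\mathbb E[\chi_B\phi_A]=\begin{cases}\mathbb E[P^B\xi^{A\setminus B}]&\text{if }B\subseteq A,\\0&\text{otherwise.}\end{cases}$$

We take $g=\sum_{|B|\le k}\kappa_B\chi_B$, with coefficients defined recursively by

$$\sum_{B\subseteq A}\kappa_B\,\mathbb E[P^B\xi^{A\setminus B}]=\mathbb E[z\,\xi^A]. \tag{18}$$

This is possible because $Z_A:=\mathbb EP^A>0$.

The $\chi_B$ on different edge sets are orthogonal. At one edge, write $p=(p_a(L_e))_a$. The conditional covariance over labels is

$$\operatorname{diag}(p)+\frac{pp^*}{1-\alpha_e}\preceq2\operatorname{diag}(p).$$

Taking tensor products gives

$$\mathbb Eg^2\le\sum_{|A|\le k}2^{|A|}\,\bar p^A\kappa_A^2Z_A. \tag{19}$$

The same bound holds for every partial sum. So if the right side is finite, the series for $g$ converges in $L^2$, and (18) gives the first part of (17).

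### B.3 Bounding the Certificate

Let $A^+$ be $A$ together with an extra edge $e_0$ joining row 1 to column 1. This edge may be parallel to an edge of $A$. Call $A$ *good* if $A^+$ is connected and has minimum degree at least two.

**Only good graphs contribute.** We show by induction that $\kappa_A=0$ if $A$ is not good.

Suppose that $A^+$ has a leaf. Integrating over that vertex gives $\mathbb E[z\xi^A]=0$. If the leaf is an endpoint of $e_0$, then $A$ has no good subgraph. Otherwise every good $B\subseteq A$ omits the edge at the leaf, and the same integration gives $\mathbb E[P^B\xi^{A\setminus B}]=0$. In both cases (18) yields $\kappa_A=0$.

Suppose that $A^+$ is disconnected, and let $A_1^+$ be the component of $e_0$. All good subgraphs lie in $A_1$. Equation (18) for $A$ is then the equation for $A_1$ multiplied by $\mathbb E\xi^{A\setminus A_1}$, with the additional term $\kappa_AZ_A$. Hence $\kappa_A=0$.

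**Path decomposition.** Let $s(A)=|A|+2-|V(A^+)|$ be the cycle rank of $A^+$, so that $s(\emptyset)=0$. Let $A$ be good, let $B\subsetneq A$ be good or empty, and put $s=s(A)-s(B)$.

Split $A\setminus B$ into maximal paths, possibly closed, whose interior vertices have degree two and lie outside $V(B^+)$. Let $v$ be the number of vertices outside $V(B^+)$ with degree at least three. There are $s+v$ paths. Counting their endpoints gives $3v\le2(s+v)$. So there are at most $3s$ paths, and $s\ge1$.

Integrate over the interior of a path, with its endpoints fixed. Bound the end edges by $R$ and the other edges by their operator norms. Since $\lambda_a\ge1/r$, the result has magnitude at most $(Rr)^2\prod_e\lambda_{a_e}$. Thus, conditionally on the factors at $V(B^+)$,

$$\big|\mathbb E[\xi^{A\setminus B}\mid V(B^+)]\big|\le(Rr)^{6(s(A)-s(B))}\lambda^{A\setminus B}. \tag{20}$$

**Solving the recursion.** Define

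$$\omega_A=\frac{|\kappa_A|Z_A}{(Rr)^{6s(A)}\lambda^A}.$$

Using $P^B\ge0$ and $\mathbb E|z|\le1$, equations (18) and (20) give

$$\omega_A\le1+\sum_{B\subsetneq A,\ B\text{ good}}\omega_B.$$

So $\omega_A$ is at most the number of increasing chains of good graphs that end at $A$.

Such a chain has at most $s(A)\le k$ members. Each member is a union of paths from the decomposition of $A$ with $B=\emptyset$. Recording when each path first appears shows that $\omega_A\le k^{3s(A)}$.

Next, take a spanning tree of $A^+$ containing $e_0$. Bound the kernels on the other $s(A)$ edges below by $R^{-1}$. The remaining forest integrates to one, so $Z_A\ge R^{-s(A)}$. Consequently,

$$\kappa_A^2Z_A\le\big(k^6R(Rr)^{12}\big)^{s(A)}(\lambda^A)^2 .$$

**Summation.** There are at most $4^\ell n^{\ell-s}(k+1)^{2s}$ good edge sets with $\ell\le k$ edges and cycle rank $s$. The three factors count the shape of the rooted spanning tree, its $\ell-s$ vertices outside $e_0$, and the remaining $s$ edges.

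Summing over labels contributes $(\theta/n)^\ell$. By (19),

$$\mathbb Eg^2\le\sum_{\ell\ge1}(8\theta)^\ell\sum_{s\ge1}\Big(\frac{Ck^8r^{38}}n\Big)^s\le Cn^{-0.54}\le n^{-1/2}$$

for large $n$. This proves (17) and Theorem 3. ∎

## C Proofs of Key Properties

### C.1 Proof of Lemma 2

Let $\mathcal S$ be the supremum of the left side over $\|H\|_*\le1$. Let $\epsilon_e$ be independent random signs, and put $t=\lceil\log n\rceil$.

We use symmetrization, followed by the contraction principle [24, Theorem 4.12]. That principle removes the 1-Lipschitz map $x\mapsto|x|$ from a Rademacher supremum, at the cost of a factor 2 in each $L^t$ norm. By duality of the nuclear and spectral norms,

$$(\mathbb E\mathcal S^t)^{1/t}\le4\big(\mathbb E\|\epsilon\circ\xi\circ a\|^t\big)^{1/t}.$$

The matrix on the right has independent centered entries bounded by one. Its row and column variances are at most $D$. Integrating the matrix Bernstein tail bounds the right side by $C(\sqrt{D\log n}+\log n)$. Markov's inequality completes the proof. ∎

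### C.2 Proof of Lemma 3

Let

$$\mathcal W=\Big\{w:0\le w_e\le1,\ \sum_ew_ex_ex_e^*\preceq\tfrac14\Gamma+\gamma^2\mathrm{Id}\Big\}.$$

This convex set contains $\mathbf 1_\Omega$. Starting from $p=0$, repeat the following steps.

1. Compute the residuals $R_e=y_e-\langle x_e,p\rangle$.
2. Find $w\in\mathcal W$ minimizing $\sum(1-w_e)R_e^2$, and put $z_e=(1-w_e)R_e$.
3. Replace $p$ by a minimizer $p^+$ of $\sum(\langle x_e,p^+-p\rangle-z_e/5)^2$ over $\|p^+\|\le B$.

Put $h_e=\langle x_e,p_\star-p\rangle$ and $\tilde h=h+\epsilon$, with $\epsilon=0$ on $\Omega$. Then $R=\tilde h$ outside $\Omega$. Let $\omega=\|\epsilon\|+\gamma B$ and $a=\|\tilde h\|/2+2\omega$. Every $w'\in\mathcal W$ satisfies $\sum w'_e\tilde h_e^2\le a^2$.

Comparing $w$ with $\mathbf 1_\Omega$ in step 2 gives $\|z\|\le\|\tilde h\|$ and

$$\sum_{e\in\Omega}z_e^2\le\sum_{e\in\Omega}(1-w_e)R_e^2\le\sum_{e\notin\Omega}w_e\tilde h_e^2\le a^2 .$$

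By Cauchy–Schwarz on $\Omega$,

$$\langle z,\tilde h\rangle=\sum_{e\notin\Omega}(1-w_e)\tilde h_e^2+\sum_{e\in\Omega}z_e\tilde h_e\ge\|\tilde h\|^2-3a^2 .$$

If $\|\tilde h\|\ge200\omega$, the right side is at least $\|\tilde h\|^2/5$. In that case $\|\tilde h-z/5\|\le0.98\|\tilde h\|$. Otherwise $\|\tilde h-z/5\|\le C\omega$.

Step 3 projects $z/5$ onto a convex set that contains $h$. The new error $h^+$ therefore satisfies

$$\|h^+\|\le\|h-z/5\|\le0.98\|h\|+C\omega.$$

After $O\big(\log(2+\|\Gamma\|^{1/2}/\gamma)\big)$ iterations, $\|h\|\le C\omega$. ∎
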